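\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Corl}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\newcommand{\cR}{\mathcal R}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Multiplicative harmonics for implicit neural representations\\ on closed Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spherical harmonics have two useful properties: their degrees add exactly under multiplication, and they resolve a given range of frequencies with the fewest possible coefficients. For a generic Riemannian metric, Laplace eigenfunctions lose the first property. We prove that every smooth closed connected Riemannian manifold nevertheless has a smooth orthonormal basis with the exact multiplication formula and, asymptotically, the optimal number of coefficients. The number of its elements of degree at most $\ell$ obeys Weyl's law with the exact leading constant. Their span approximates all frequencies up to $(1-o(1))\ell$ with error $O(\ell^{-\infty})$, and satisfies the Bernstein--Szeg\H{o} inequality with the same constant as on the sphere. This gives multiplicative filter networks on general closed manifolds, together with guarantees for approximation and for scattered observations. The construction uses complex Monge--Amp\`ere equations. It is an existence proof and gives no rate for the $o(1)$ terms.
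\end{abstract}

\section{Introduction}
Mesh-free reduced-order models store a physical field as a continuous function of position. For latent data assimilation on the sphere, Li, Dong and Zhang \cite{LDZ} introduced Spherical Implicit Neural Representations (SINRs), in which every layer multiplies the hidden state by combinations of spherical harmonics. Their analysis combines the convergence of harmonic expansions with the multiplication formula
\begin{equation}\label{eq:mult}
Y_{\ell_1}^{m_1}Y_{\ell_2}^{m_2}=\sum_{\ell=|\ell_1-\ell_2|}^{\ell_1+\ell_2}\ \sum_m C_{\ell_1,\ell_2,\ell}^{m_1,m_2,m}\,Y_\ell^m .
\end{equation}
They close by asking for an orthogonal basis that can play this role on a general Riemannian manifold.

Convergence alone is easy to obtain, so we pose the question in its sharp form. Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $n$, with Laplacian $\Delta\ge0$. Let $B_\lambda$ be the span of the eigenfunctions with eigenvalue at most $\lambda^2$. Weyl's law states that
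\[
N(\lambda):=\dim B_\lambda\sim W\lambda^n,\qquad W=(2\pi)^{-n}\vol(\mathbb B^n)\vol(M).
\]
We measure how well a function space $V$ resolves these frequencies by
\[
e(\lambda,V)=\sup_{u\in B_\lambda,\ \|u\|_{2}\le1}\ \inf_{f\in V}\|u-f\|_\infty .
\]
If $e(\lambda,V)<\vol(M)^{-1/2}$, then $\dim V\ge N(\lambda)$. The question is whether a basis satisfying \eqref{eq:mult} can attain this bound asymptotically.

The two obvious candidates do not settle it. For a generic metric, the products of eigenfunctions are linearly independent \cite{FHL}, so no finite formula holds. Polynomials on an algebraic model of $M$ do satisfy \eqref{eq:mult}, but their number is governed by the degree of the model and not by the Riemannian volume.

In this work, we show that the answer is yes for every $(M,g)$. We construct a smooth orthonormal basis $\{Y_\ell^m\}$ satisfying \eqref{eq:mult}, whose partial spans $V_\ell$ obey
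\begin{equation}\label{eq:main}
\dim V_\ell=(1+o(1))N(\ell),\qquad e\big((1-o(1))\ell,V_\ell\big)=O(\ell^{-\infty}).
\end{equation}
Here $O(\ell^{-\infty})$ means $O(\ell^{-K})$ for every $K$. We call these functions \emph{multiplicative harmonics}. No symmetry, curvature condition or analyticity of the metric is required.

\section{Related works and contributions}
\paragraph{Implicit neural representations}
Multiplicative filter networks were introduced in \cite{MFN}, and their exact control of bandwidth was exploited in \cite{BACON}. SINRs \cite{LDZ} carry the architecture to the sphere. On general surfaces, Laplace eigenfunctions have been used as input features \cite{INF}, without a multiplication formula.

\paragraph{Products of eigenfunctions}
An approximate product rule is a standard hypothesis in approximation theory on manifolds \cite{Mhaskar}. On compact homogeneous spaces, products of band-limited functions are exactly band-limited \cite{GP}. On general manifolds, products can be approximated in spaces of low dimension \cite{LSS}, and their frequencies obey the triangle inequality on average \cite{Wyman}. Recent work asks which metrics have finite product expansions \cite{SS,GS}: a uniform bound on the number of terms forces flatness, while finiteness alone does not force local homogeneity \cite{GS}. These results keep the eigenfunctions, and either relax the formula or restrict the metric. We keep the exact formula and an arbitrary metric, and change the basis.

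\paragraph{Polynomials and pluripotential theory}
Polynomials on an embedded manifold satisfy Jackson estimates \cite{Ragozin}. On real algebraic varieties, their sampling densities are described by an equilibrium measure \cite{BO}. The link between a metric and a Monge--Amp\`ere function on its complexification comes from \cite{GuS,LS}; see \cite{Zelditch} for the spectral side. The closest antecedent of our method is the approximation of plurisubharmonic functions by Green functions with many poles, due to Poletsky \cite{Poletsky} and Nivoche \cite{Nivoche}. We also use the known asymptotic optimality of Seshadri constants at many general points (cf.\ \cite{Kuchle}). The additional step here is to place the \emph{same} poles on two potentials at each of infinitely many stages, with a summable cost. This is what yields one nested family of spaces with no loss in Weyl's constant.

\medskip
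Our contributions are the following. All of them hold on every smooth closed connected Riemannian manifold.
\begin{itemize}
\item \textbf{Multiplicative harmonics.} A basis with \eqref{eq:mult} and \eqref{eq:main} exists (Theorem \ref{thm:main}).
\item \textbf{An exact gradient bound.} Every $f\in V_\ell$ satisfies $|\nabla f|^2+\ell^2f^2\le\ell^2\|f\|_\infty^2$ (Theorem \ref{thm:bernstein}).
\item \textbf{Guarantees for reduced-order models.} For each $\ve>0$, one finite filter bank resolves arbitrarily high frequencies as the network grows, using an output space asymptotically at most $1+\ve$ times the minimal size. The spaces $V_\ell$ attain the $L^2$ Kolmogorov widths of all Sobolev balls asymptotically, and their elements are stably determined by sufficiently dense scattered observations (Section \ref{sec:app}).
\end{itemize}

Section \ref{sec:complex} places the problem on a complex projective manifold. Section \ref{sec:construction} constructs the basis, Section \ref{sec:app} derives its consequences, and Section \ref{sec:conclusion} discusses the limitations.

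\section{Band-limited functions and complexification}\label{sec:complex}
For $n=1$ the spaces $V_\ell=B_\ell$ have all the required properties, so we assume $n\ge2$ during the construction.

\subsection{An algebraic model and its weights}
By the Nash--Tognoli theorem \cite{Tognoli} and resolution of singularities, we may identify $M$ with the real locus of a smooth connected complex projective variety $X$ defined over $\mathbb R$. We call an object on $X$ \emph{symmetric} if it is invariant under complex conjugation. Put $dd^c=\frac i\pi\partial\bar\partial$. For a large integer $a$, define in homogeneous coordinates
\[
H=a\,\dv\Big(\sum z_j^2\Big),\qquad \varphi=a\log\frac{\sum|z_j|^2}{|\sum z_j^2|}.
\]
The divisor $H$ is very ample and avoids $M$. The function $\varphi$ is nonnegative and vanishes on $M$. Off $H$, the form $\omega=dd^c\varphi$ is a multiple of the Fubini--Study form, and so extends to a K\"ahler form on $X$. A section of $\mathcal O(dH)$ is a rational function $P$ with $\dv P+dH\ge0$, and its pointwise norm is $|P|e^{-d\varphi}$.

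Put $I=\int_X\omega^n$. Fix $p$ with $1<p<n/(n-1)$. The $L^p$ norms on $X$ refer to the probability measure $\omega^n/I$.

The metric $g$ enters through one function. Choose a symmetric continuous function $\tau$ on $X$, smooth and positive off $M$, with
\[
\tau(\exp_x(iv))=|v|_g\qquad\text{for small }v\in T_xM,
\]
where $\exp$ is the exponential map of $\omega$. Put $\tau_*=\tau+\tau^{3/2}$.

\begin{Def}[weights]
A \emph{cycle} is a symmetric function $\nu:X\setminus M\to[0,\infty)$ with finite support. We write $|\nu|=\sum_x\nu(x)^n$. A \emph{weight of degree $b$ with poles $\nu$} is a symmetric function $w$ on $X$ such that
\begin{enumerate}[(i)]
\item its curvature $\theta_w=b\omega+dd^cw$ is a positive current;
\item $w$ is continuous off $\supp\nu$, and $w(z)=\nu(x)\log|z-x|+O(1)$ near each $x\in\supp\nu$;
\item $w=0$ on $M$, and $w\ge\sigma\tau$ near $M$ for some $\sigma>0$, called a \emph{slope}.
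\end{enumerate}
The weight is \emph{regular} if it is smooth off $M\cup\supp\nu$. Its \emph{density} there is $J(w)=\theta_w^n/\omega^n$.
\end{Def}

Degrees and poles add when weights are added, and a degree may always be increased. We also write $J$ for other smooth functions with a specified degree. By Minkowski's determinant inequality, $J^{1/n}$ is superadditive.

\begin{Lem}[the basic weights]\label{lem:basic}
For large $a$, the functions $\tau$ and $\tau_*$ are regular weights of degree $1$ without poles, with strictly positive curvature off $M$. Moreover, $J(\tau)/J(\tau_*)\to0$ as $\tau\to0$. Every regular weight $u$ of degree $1$ with poles $\nu$ that equals $\tau$ near $M$ satisfies
\begin{equation}\label{eq:balance}
I=n!\,W+|\nu|+\int_XJ(u)\,\omega^n .
\end{equation}
\end{Lem}
\begin{proof}
Take holomorphic coordinates $x+iy$ that are real on $M$. The function $\tau^2$ is smooth and equals $|y|_{g(x)}^2+O(|y|^3)$. Hence the complex Hessian of $\tau$ is $\frac14\operatorname{Hess}_y|y|_{g(x)}+O(1)$. The main term vanishes in the direction $y$ and has $n-1$ positive eigenvalues comparable to $1/\tau$. Since $d\tau\wedge d^c\tau$ is uniformly positive in the direction $y$, we also have $dd^c\tau^{3/2}\ge c\,\tau^{-1/2}\omega$ near $M$.

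Both curvatures are therefore strictly positive off $M$ when $a$ is large. They have no singular part on $M$, because the functions are Lipschitz and $M$ has real codimension $n\ge2$. Near $M$ the same estimates give $J(\tau)\le C\tau^{1-n}$ and $J(\tau_*)\ge c\,\tau^{1/2-n}$.

The Monge--Amp\`ere measure $\theta_u^n$ is well defined because the poles are isolated. It has total mass $I$, and mass $\nu(x)^n$ at a pole $x$ \cite{Demailly}. By Stokes' theorem, its mass on $M$ is
\[
\lim_{r\to0}\int_{\{\tau=r\}}d^c(\tau+\varphi)\wedge\big(dd^c(\tau+\varphi)\big)^{n-1}.
\]
The hypersurface has area $O(r^{n-1})$. Replacing the integrand by that of $|y|_g$ with frozen coefficients changes it by $O(r^{2-n})$. The limit is thus $\vol(M)$ times the mass per unit volume in the flat model. For a convex function $\psi(y)$ we have $(dd^c\psi)^n=n!(2\pi)^{-n}\det(\operatorname{Hess}\psi)\,dx\,dy$, and the subgradient image of $|y|$ is the unit ball. The mass on $M$ is therefore $n!\,W$.
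\end{proof}

We fix such an integer $a$ from now on.

\subsection{From band-limited functions to rational functions}
\begin{Lem}[holomorphic extension]\label{lem:ext}
For every $\kappa>1$ there is a neighborhood of $M$ in $X$ with the following property. For each $u\in B_\lambda$ with $\|u\|_2\le1$, there is a holomorphic function $F$ on this neighborhood with
\[
\|u-F\|_{C(M)}=O(\lambda^{-\infty}),\qquad |F|\le e^{\kappa\lambda\tau+o(\lambda)}.
\]
Both estimates are uniform in $u$.
\end{Lem}
\begin{proof}
Put $q=\kappa^{1/5}$. Choose a real-analytic metric $g'$ whose norms differ from those of $g$ by a factor at most $q$, and let $\Delta'$ be its Laplacian. Take even cutoffs $\chi_0\in C_c^\infty(-q,q)$ and $\chi\in C_c^\infty(-q^3,q^3)$, equal to $1$ on $[-1,1]$ and $[-q^2,q^2]$ respectively. Put $F=\chi(\sqrt{\Delta'}/\lambda)u$. Then
\[
u-F=\big(1-\chi(\sqrt{\Delta'}/\lambda)\big)\,\chi_0(\sqrt\Delta/\lambda)\,u .
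\]
The two factors are semiclassical pseudodifferential operators with disjoint microsupports \cite[Chapter 14]{Zworski}. Their product is $O(\lambda^{-\infty})$ from $L^2$ to $C(M)$.

The normalized eigenfunctions of $\Delta'$ extend holomorphically to a common neighborhood of $M$. For each small $t>0$, one of frequency $\mu$ is bounded by $C_t(1+\mu)^Ce^{t\mu}$ on $\{\tau'\le t\}$, where $\tau'=|y|_{g'}+O(|y|^2)$ is the Grauert tube function \cite[Corollary 3]{Zelditch}. Near $M$ we have $\tau'\le q^2\tau$. The expansion of $F$ has $O(\lambda^n)$ terms, with bounded coefficients and $\mu\le q^3\lambda$. Applying the bound on an arbitrarily fine finite grid of radii $t$ gives the second estimate.
\end{proof}

For a divisor $G$ with real coefficients, write $G\succeq\nu$ if $G$ is effective and has multiplicity at least $\nu(x)$ at each point $x$. Define
\[
\cR(G,\nu)=\{0\}\cup\{f\in\mathbb C(X)^\times:\ \dv f+G\succeq\nu\}.
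\]
The orders of vanishing along a prime divisor and at a point are valuations, so this is a finite-dimensional vector space. Moreover,
\begin{equation}\label{eq:Rmult}
\cR(G,\nu)\,\cR(G',\nu')\subseteq\cR(G+G',\nu+\nu').
\end{equation}

\begin{Lem}[dimension and approximation]\label{lem:horm}
Let $w$ be a weight of degree $b$ with poles $\nu$ and slope $\sigma$. Let $b'>b$ and $\cR_k=\cR(kb'H,k\nu)$.
\begin{enumerate}[(a)]
\item We have $\dim\cR_k=(b'^nI-|\nu|+o(1))\,k^n/n!$.
\item Let $0\le\sigma'<\sigma$. For every sufficiently small $\rho>0$ there are $\delta>0$ and $\rho'\in(0,\rho/2)$ such that the following holds for all large $k$. If $F$ is holomorphic on $\{\tau<2\rho\}$ and $|F|\le e^{k(\sigma'\tau+\delta)}$, then some $P\in\cR_k$ satisfies $|P-F|\le e^{-k\delta}$ on $\{\tau<\rho'\}$.
\end{enumerate}
\end{Lem}
\begin{proof}
Choose $C_0>0$ with $C_0\nu(x)\ge n$ on $\supp\nu$. Let $d$ be $\lfloor kb'\rfloor$ or $\lceil kb'\rceil$, and give $\mathcal O(dH)$ the singular norm $|P|e^{-d\varphi-(k+C_0)w}$. For large $k$, its curvature plus the Ricci form of $\omega$ is at least $\omega$. By the H\"ormander--Demailly estimate \cite{Demailly}, each $\bar\partial$-closed $(0,1)$-form $\eta$ with values in this bundle and finite weighted $L^2$ norm equals $\bar\partial v$ with $\|v\|\le C\|\eta\|$. The constant $C$ does not depend on $k$. If $\eta$ vanishes near a pole $x$, then $v$ is holomorphic there, and integrability forces
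\[
\operatorname{ord}_xv>(k+C_0)\nu(x)-n\ge k\nu(x).
\]

(a) Apply this to $\bar\partial$ of local holomorphic sections cut off around the poles. It shows that all Taylor coefficients of order less than $k\nu(x)$, at all the poles, can be prescribed independently. There are $(|\nu|+o(1))k^n/n!$ such coefficients, and $\dim H^0(X,dH)\sim Id^n/n!$. The space $\cR_k$ lies between the spaces $\cR(dH,k\nu)$ for the two values of $d$, which proves (a).

(b) Take $\rho$ so small that $\{\tau\le2\rho\}$ avoids $H$ and the poles, and $w\ge\sigma\tau$ on it. Put $\delta=(\sigma-\sigma')\rho/4$. Choose $\rho'$ so that $b'\varphi+w\le\delta$ on $\{\tau<2\rho'\}$. Let $\chi$ be a cutoff supported in $\{\tau<2\rho\}$ and equal to $1$ on $\{\tau\le\rho\}$. Take $d=\lfloor kb'\rfloor$ and $\eta=F\bar\partial\chi$. Since $\varphi\ge0$, we have $\|\eta\|\le Ce^{-3k\delta}$. Then $P=\chi F-v$ belongs to $\cR_k$. On $\{\tau<2\rho'\}$, the function $v$ is holomorphic and has unweighted $L^2$ norm at most $Ce^{-2k\delta}$. The mean value inequality completes the proof.
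\end{proof}

\begin{Rem}
These lemmas suggest the construction. Prescribed zeros away from $M$ reduce the dimension. They do not reduce the resolution on $M$, as long as a weight of slope $1$ has the corresponding poles. By \eqref{eq:balance}, converting all the volume outside $M$ into poles would leave exactly Weyl's constant. Our conversion uses infinitely many stages, and functions already chosen will not vanish at later points. We therefore divide at each stage by a new function that vanishes at the new points. A second family of weights supplies these denominators, and its degrees must sum to less than $1$.
\end{Rem}

\section{Multiplicative harmonics}\label{sec:construction}
\subsection{Exchanging volume for poles}
\begin{Lem}[common poles on a torus]\label{lem:torus}
Let $A,B$ be positive constant $(1,1)$-forms on $T=\mathbb C^n/\mathbb Z[i]^n$ with $B^n>A^n$, and let $\ve>0$. There are points $x_1,\dots,x_N\in T$, a number $\mu>0$, and functions $\psi_A,\psi_B$, smooth off these points, such that
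\begin{enumerate}[(a)]
\item both functions equal $\mu\log|z-x_j|+O(1)$ near each $x_j$;
\item off these points, $\alpha=A+dd^c\psi_A$ and $\beta=B+dd^c\psi_B$ are bounded below by a positive constant form;
\item the Lebesgue density of $\alpha^n$ has $L^p(T)$ norm less than $\ve$.
\end{enumerate}
\end{Lem}
\begin{proof}
Choose positive rational forms $A_0<A$ and $B_0<B$ with $B_0^n>A_0^n$ and $\int A^n-\int A_0^n<\ve/2$. Choose $k$ so that $kA_0$ and $kB_0$ are Chern classes of very ample line bundles, and put $N=k^n\int A_0^n$. On a blow-up of $T$ at finitely many points, write $E$ for the sum of the exceptional divisors.

A general $n$-tuple of sections of the first bundle vanishes transversally at $N$ points. On the blow-up at these points, $kA_0-E$ is globally generated and hence nef. The same argument applies to $kB_0$, with more than $N$ points. Nefness here means that the degree of every irreducible curve in $T$ is at least the sum of its multiplicities at the points. It therefore persists when we keep only $N$ of them.

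A line bundle that is nef on one fiber of a projective family over an irreducible base is nef on a very general fiber \cite[Proposition 1.4.14]{Laz}. The space of configurations of $N$ distinct points is irreducible. Hence there is one configuration for which both $kA_0-E$ and $kB_0-E$ are nef. For small $\delta>0$, the classes $A-A_0-\delta E$ and $B-B_0-\delta E$ are K\"ahler. With $\mu=1/k+\delta$, the classes $A-\mu E$ and $B-\mu E$ are then K\"ahler too. The first has volume $\int A^n-N\mu^n<\ve/2$.

A smooth volume form on the blow-up has Lebesgue density $O(|z-x_j|^{2-2n})$ near $x_j$, and this lies in $L^p$. Add a small multiple of such a form to Lebesgue measure, and rescale to the volume of $A-\mu E$. The result is a smooth positive volume form on the blow-up whose density has $L^p$ norm less than $\ve$. By Yau's theorem \cite{Yau}, it equals $\alpha^n$ for a K\"ahler form $\alpha$ in the class $A-\mu E$. Let $\beta$ be any K\"ahler form in $B-\mu E$. The $\partial\bar\partial$-lemma gives potentials with (a). A K\"ahler form on the blow-up dominates a positive multiple of the pulled-back Euclidean form, which gives (b).
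\end{proof}

\begin{Lem}[simultaneous exchange]\label{lem:exchange}
Let $u$ be a regular weight with poles $\nu$ and $J(u)>0$, and let $v$ be a regular weight without poles. Let $O$ be a symmetric open set, relatively compact in $X\setminus(M\cup\supp\nu)$, with $J(v)>J(u)$ on $\overline O$. For every $\ve>0$ there are a cycle $\nu'$ supported in $O$ and regular weights $u',v'$ such that
\begin{enumerate}[(a)]
\item $u',v'$ have the same degrees as $u,v$, and agree with them outside $O$;
\item $u'$ has poles $\nu+\nu'$, and $v'$ has poles $\nu'$;
\item $J(u')>0$ and $\|J(u')\|_{L^p(O)}<\ve$.
\end{enumerate}
\end{Lem}
\begin{proof}
At each $x\in\overline O$, choose coordinates in which $\omega^n$ equals Lebesgue measure at $x$. Apply Lemma \ref{lem:torus} to $A=\theta_u(x)$ and $B=\theta_v(x)$, with a tolerance $\ve_0$. Choose a ball about $x$, disjoint from its conjugate, on which $\omega^n$ is within a factor $2$ of Lebesgue measure. Take it so small that $\pm(\theta_u-A)$ and $\pm(\theta_v-B)$ are at most half the lower bound in Lemma \ref{lem:torus}(b).

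Finitely many of these balls cover $\overline O$. From them we obtain finitely many open sets $U\subseteq O$, each inside one ball, which together with their conjugates are disjoint and cover $O$ up to measure zero. We modify the weights on each $U$, and symmetrically on its conjugate.

Choose an open set $U'\Subset U$ and a cutoff $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline{U'}$. Choose a smooth map $Q:\mathbb C^n\to\mathbb C^n$ that commutes with lattice translations and is constant near each pole of $\psi_A$. For small $h>0$, put
\[
\chi_h(z)=\chi(hQ(z/h)),\qquad u'=u+h^2\chi_h\,\psi_A(z/h),\qquad v'=v+h^2\chi_h\,\psi_B(z/h).
\]
Since $hQ(z/h)=z+O(h)$, the function $\chi_h$ has compact support in $U$ and equals $1$ on $U'$. It is constant near each rescaled pole. Both weights therefore acquire the same poles, with coefficients $h^2\mu\chi_h$.

The first derivatives of $\chi_h$ are $O(1)$, and its second derivatives are $O(1/h)$. On their support, $\psi_A$, $\psi_B$ and their gradients, evaluated at $z/h$, are uniformly bounded. Let $\alpha_h$ denote $\alpha$ with its coefficients evaluated at $z/h$. Off the poles we obtain
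\[
\theta_{u'}=(1-\chi_h)\theta_u+\chi_h(\alpha_h+\theta_u-A)+O(h),
\]
and the analogous formula for $v'$. Both forms are strictly positive for small $h$. The potentials are bounded above, so positivity extends across the poles.

Furthermore, $\theta_{u'}\le2\alpha_h$ on $U'$, and $\theta_{u'}\le C_1\alpha_h$ on $U$. Averaging the periodic density gives
\[
\limsup_{h\to0}\int_UJ(u')^p\,\omega^n\le C\ve_0^p\int_U\omega^n+C_2\int_{U\setminus U'}\omega^n .
\]
Here $C$ depends only on $n$ and $p$, while $C_1$ and $C_2$ do not depend on $U'$ or $\chi$. Choose first $\ve_0$ small, then the sets $U'$ of nearly full measure, and finally $h$ small. Summing over the sets $U$ proves (c).
\end{proof}

\subsection{Weights for the denominators}
We use the following consequence of the theorems of Yau \cite{Yau} and Ko\l odziej \cite{Kol}. If $F>0$ is smooth and symmetric and $\int F\omega^n=I$, then $(\omega+dd^c\psi)^n=F\omega^n$ has a smooth symmetric solution with $\omega+dd^c\psi>0$ and $\max\psi=-1$. If also $\|F\|_{L^p}\le2$, then $\psi\ge-C_*$, where $C_*$ depends only on $(X,\omega,p)$.

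We also use the regularized maximum of two functions of the same degree. It is smooth wherever both are smooth, and equals their maximum wherever they differ by more than a prescribed small amount. Its curvature dominates a pointwise convex combination of their curvatures. Its density is therefore at least the smaller of their densities.

\begin{Lem}[dominating weights]\label{lem:barrier}\leavevmode
\begin{enumerate}[(a)]
\item There is a regular weight $v$ without poles, of some degree $b_1<1$, with $J(v)>J(\tau)$ on $X\setminus M$.
\item For every $b>0$ and all sufficiently small $r>0$, there is $\eta>0$ with the following property. Let $u$ be a regular weight of degree $1$ with poles $\nu$, such that $u=\tau$ on $\{\tau\le r\}$ and $\|J(u)\|_{L^p(\tau>r)}<\eta$. For every compact $Z\subseteq X\setminus(M\cup\supp\nu)$, there is a regular weight $v$ of degree $b$ without poles such that $J(v)>J(u)$ on $Z$.
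\end{enumerate}
\end{Lem}
\begin{proof}
(a) By \eqref{eq:balance}, we have $\int J(\tau)\omega^n<I$. Choose $q\in(3/4,1)$ with $\int J(\tau)\omega^n<q^{2n}I$. By Lemma \ref{lem:basic}, choose a small $r<1$ such that $(1-q)^nJ(\tau_*)>J(\tau)$ on $\{0<\tau\le r\}$. There is a smooth symmetric $F>0$ with $\int F\omega^n=I$ and $q^{2n}F>J(\tau)$ on $\{\tau\ge r\}$. Let $\psi$ be the corresponding solution, and put
\[
\psi_1=q^2\psi+(1-q)\tau_* .
\]
This function has degree $q^2+1-q<1$. It is negative on $M$, and its density exceeds $J(\tau)$ on all of $X\setminus M$. The function $\psi_2=(1-t)\tau+t\psi_1$ has the same three properties for each $t\in(0,1)$.

For small $t$, its degree $b_1$ exceeds $1-q$, and $\psi_2>(1-q)\tau_*$ on $\{\tau=r\}$. The reverse inequality holds on $M$. Define $v=\psi_2$ on $\{\tau\ge r\}$, and let $v$ be a regularized maximum of $\psi_2$ and $(1-q)\tau_*$ on $\{\tau\le r\}$. Then $v=(1-q)\tau_*$ near $M$, so $v$ is a weight. Its density exceeds $J(\tau)$.

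(b) Take $r$ so small that $(b/3)^nJ(\tau_*)>J(\tau)$ on $\{0<\tau\le r\}$. Choose $t\in(0,b/3)$ with $tC_*<br/6$, and put $\eta=t^n/2$. There is a smooth symmetric $F_0>0$ with $\|F_0\|_{L^p}<t^n$ and $F_0>J(u)$ on $Z\cap\{\tau\ge r\}$. Adding a constant in $(0,1)$ to $F_0/t^n$ gives a function $F$ with $\int F\omega^n=I$ and $\|F\|_{L^p}\le2$. Its solution satisfies $-C_*\le\psi\le-1$.

The function $t\psi+(b/3)\tau$ is larger than $(b/6)\tau$ on $\{\tau=r\}$, and smaller on $M$. Replace it on $\{\tau\le r\}$ by a regularized maximum of the two. This gives a regular weight of degree $2b/3$, whose density is at least $F_0$ on $\{\tau\ge r\}$. Adding $(b/3)\tau_*$ gives the required $v$.
\end{proof}

\begin{Prop}[removal of the excess volume]\label{prop:sweep}
There are cycles $\nu_j$ and weights $v_j$ of degree $b_j$ with poles $\nu_j$, for $j\ge1$, such that $\sum_jb_j<1$ and the following holds. Each partial sum $\nu^{(m)}=\nu_1+\dots+\nu_m$ is the cycle of poles of a weight $u_m$ of degree $1$ and slope $1$, and
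\[
|\nu^{(m)}|\longrightarrow I-n!\,W .
\]
\end{Prop}
\begin{proof}
Take $b_1$ from Lemma \ref{lem:barrier}(a), and put $b_j=2^{-j}(1-b_1)$ for $j\ge2$. Choose $r_j\downarrow0$ and $\eta_j\downarrow0$ such that $(r_j,\eta_j)$ is a valid pair in Lemma \ref{lem:barrier}(b) for the degree $b_{j+1}$. Starting from $u_0=\tau$, we construct regular weights of degree $1$ with
\begin{equation}\label{eq:induction}
J(u_j)>0,\qquad u_j=\tau\ \text{ on }\{\tau\le r_j\},\qquad\|J(u_j)\|_{L^p(\tau>r_j)}<\eta_j .
\end{equation}

Suppose that $u_{j-1}$ is given. Its density lies in $L^p$ on $\{\tau>r_j\}$. Choose a symmetric open set $O\Subset\{\tau>r_j\}\setminus\supp\nu^{(j-1)}$ such that this density has $L^p$ norm less than $\eta_j/2$ on $\{\tau>r_j\}\setminus O$. Lemma \ref{lem:barrier} gives a weight of degree $b_j$ whose density exceeds $J(u_{j-1})$ on $\overline O$; we use part (a) for $j=1$ and part (b) afterwards. Lemma \ref{lem:exchange}, with tolerance $\eta_j/2$, now produces $\nu_j$, $v_j$ and a weight $u_j$ satisfying \eqref{eq:induction}.

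Since $J(\tau)$ is integrable, \eqref{eq:induction} implies $\int J(u_m)\omega^n\to0$. The limit follows from \eqref{eq:balance}.
\end{proof}

\subsection{The basis}
For a function space $V$, let $V^L$ denote the span of all products of $L$ elements of $V$.

\begin{Thm}[existence of multiplicative harmonics]\label{thm:main}
On every smooth closed connected Riemannian manifold there are finite-dimensional spaces $\mathbb R=V_0\subseteq V_1\subseteq\cdots$ of smooth real functions such that
\begin{enumerate}[(i)]
\item $V_\ell V_{\ell'}\subseteq V_{\ell+\ell'}$ for all $\ell,\ell'$;
\item $\dim V_\ell=(1+o(1))N(\ell)$;
\item $e((1-\ve_\ell)\ell,V_\ell)=O(\ell^{-\infty})$ for some sequence $\ve_\ell\to0$;
\item for every $\ve\in(0,1)$ and every sufficiently large fixed $D$, we have $e((1-\ve)DL,(V_D)^L)=O(L^{-\infty})$ as $L\to\infty$.
\end{enumerate}
Orthonormal bases $\{Y_\ell^m\}_m$ of the spaces $V_\ell\ominus V_{\ell-1}$ together form an orthonormal basis of $L^2(M)$ that satisfies \eqref{eq:mult}. Here $V_{-1}=0$, and some degrees may contain no basis element.
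\end{Thm}
\begin{proof}
\emph{Step 1: weights.} Use the objects of Proposition \ref{prop:sweep}. Choose $c_0>0$ and $c_j>b_j$ for $j\ge1$, with $\sum_{j\ge0}c_j=1$. Put
\[
\gamma_m=c_0+\dots+c_m,\qquad t_m=1-\frac{1-\gamma_m}{c_0}.
\]
Both sequences increase to $1$. Fix $m_0\ge1$ with $t_{m_0}>0$. For $m\ge m_0$, the weight
\[
w_m=t_mu_m+(1-t_m)(v_1+\dots+v_m)
\]
has poles $\nu^{(m)}$ and slope $t_m$. Its degree is
\[
d_m=1-(1-t_m)(1-b_1-\dots-b_m)<1-(1-t_m)c_0=\gamma_m .
\]
Choose $a_m>1$ and $\gamma_m'$ with $a_md_m<\gamma'_m<\gamma_m$.

Next we fix all the constants needed from Lemma \ref{lem:horm}(b). For each $m\ge1$, apply it to $v_m$, with $b'=c_m$ and $\sigma'=0$. Call the constants $\rho_m,\delta_m,\rho'_m$, and choose them successively so that $2\rho_{m+1}<\rho_m'$. For each $m\ge m_0$, apply it also to $a_mw_m$, with $b'=\gamma_m'$, $\sigma=t_m$ and $\sigma'=t_m^2$. Call the first two constants $\hat\rho_m,\hat\delta_m$. We require that $2\hat\rho_m<\rho'_m$, and that Lemma \ref{lem:ext} hold on $\{\tau<2\hat\rho_m\}$ for $\kappa=1/t_m$. For $m<m_0$, put $\hat\delta_m=1$.

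\emph{Step 2: denominators.} We construct integers $k_m$, functions $s_m\in\cR(k_mc_mH,k_m\nu_m)$, and holomorphic functions $\zeta_m$ on $\{\tau<\rho'_m\}$. The functions are real on $M$, we start from $\zeta_0=0$, and on $\{\tau<\rho'_m\}$ we require
\begin{equation}\label{eq:drift}
s_m=e^{k_m(\zeta_m-\zeta_{m-1})},\qquad|\zeta_m|\le\tfrac12\min(\delta_{m+1},\hat\delta_m).
\end{equation}

Given $\zeta_{m-1}$, apply Lemma \ref{lem:horm}(b) for $v_m$ to $F=e^{-k\zeta_{m-1}}$. This gives $s\in\cR(kc_mH,k\nu_m)$ with
\[
|se^{k\zeta_{m-1}}-1|\le e^{-k\delta_m/2}\quad\text{on }\{\tau<\rho'_m\}.
\]
Averaging $s(z)$ with $\overline{s(\bar z)}$ makes it real on $M$ and preserves these properties. The function $k^{-1}\log(se^{k\zeta_{m-1}})$, with the principal logarithm, tends uniformly to $0$ as $k\to\infty$. For a large enough $k=k_m$ we take it as $\zeta_m$ and put $s_m=s$. Then \eqref{eq:drift} holds.

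The divisors $G_j=c_jH+k_j^{-1}\dv s_j$ are symmetric, avoid $M$, and satisfy $G_j\succeq\nu_j$. Define
\[
R^{(m)}_\ell=\cR\big(\ell(c_0H+G_1+\dots+G_m),\ \ell\nu^{(m)}\big).
\]
Because $G_j\succeq\nu_j$, these spaces contain the constants and increase with both $\ell$ and $m$. By \eqref{eq:Rmult}, we have $R^{(m)}_\ell R^{(m)}_{\ell'}\subseteq R^{(m)}_{\ell+\ell'}$. Their elements are holomorphic near $M$ and are determined by their restrictions to $M$. By symmetry, each space is the complexification of its subspace of functions real on $M$.

If $k$ is a multiple of $q_m=k_1\cdots k_m$, put $S_k=\prod_{j\le m}s_j^{k/k_j}$. Then
\begin{equation}\label{eq:quotient}
R^{(m)}_k=S_k^{-1}\,\cR(k\gamma_mH,k\nu^{(m)}),\qquad S_k=e^{k\zeta_m}\ \text{ on }\{\tau<\rho'_m\}.
\end{equation}

\emph{Step 3: estimates for fixed $m\ge m_0$.} Lemma \ref{lem:horm}(a) for $w_m$, together with \eqref{eq:quotient} and monotonicity in $\ell$, gives
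\begin{equation}\label{eq:dim}
\lim_{\ell\to\infty}\ell^{-n}\dim R^{(m)}_\ell=W_m:=\frac{\gamma_m^nI-|\nu^{(m)}|}{n!}.
\end{equation}
By Proposition \ref{prop:sweep}, $W_m\to W$.

Let $k$ be a large multiple of $q_m$, and let $u\in B_{t_m^3k}$ with $\|u\|_2\le1$. Lemma \ref{lem:ext} gives a function $F$ within $O(k^{-\infty})$ of $u$ on $M$. By \eqref{eq:drift} and \eqref{eq:quotient}, it satisfies
\[
|FS_k|\le e^{k(t_m^2\tau+\hat\delta_m)}\quad\text{on }\{\tau<2\hat\rho_m\}.
\]
Lemma \ref{lem:horm}(b) for $a_mw_m$ approximates $FS_k$ on $M$ within $e^{-k\hat\delta_m}$. Division by $S_k$ increases the error by a factor at most $e^{k\hat\delta_m/2}$. Consequently,
\begin{equation}\label{eq:res}
e(t_m^3k,A_k)=O(k^{-\infty}),\qquad A_k:=S_k^{-1}\,\cR(k\gamma_m'H,ka_m\nu^{(m)})\subseteq R^{(m)}_k .
\end{equation}
Rounding $\ell$ down to a multiple of $q_m$ gives $e(t_m^4\ell,R^{(m)}_\ell)=O(\ell^{-\infty})$.

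\emph{Step 4: proof of (i)--(iii).} Choose positive integers $\ell_{m_0}<\ell_{m_0+1}<\cdots$ such that, for all $\ell\ge\ell_m$,
\[
|\ell^{-n}\dim R^{(m)}_\ell-W_m|\le1/m,\qquad e(t_m^4\ell,R^{(m)}_\ell)\le\ell^{-m}.
\]
For $\ell_m\le\ell<\ell_{m+1}$, let $V_\ell$ consist of the real-valued restrictions to $M$ of elements of $R^{(m)}_\ell$. For $\ell<\ell_{m_0}$, let $V_\ell=\mathbb R$. The index $m$ attached to $\ell+\ell'$ is at least as large as those attached to $\ell$ and $\ell'$. Hence (i) follows from Step 2. Properties (ii) and (iii) follow from the last display, after taking real parts of the approximants.

\emph{Step 5: proof of (iv).} Fix $m\ge m_0$ with $t_m^4>1-\ve$. Blow up the support of $\nu=\nu^{(m)}$, and write $\nu E=\sum_x\nu(x)E_x$. Restricting $w_m$ to an irreducible curve $C\subseteq X$ gives $d_mH\cdot C\ge\sum_x\nu(x)\operatorname{mult}_xC$. Thus $d_mH-\nu E$ is nef. For small $\delta>0$, the decomposition
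\[
\gamma_mH-\nu E=\big(d_mH-(1-\delta)\nu E\big)+\big((\gamma_m-d_m)H-\delta\nu E\big)
\]
is a sum of a nef class and an ample class. Hence $\gamma_mH-\nu E$ is ample.

The integral divisor $\Gamma_\ell=\lfloor\ell\gamma_m\rfloor H-\lceil\ell\nu\rceil E$ differs from $\ell$ times this class by a bounded amount. It is therefore very ample for large $\ell$ \cite[Example 1.8.23]{Laz}. For large $\ell$ we also have $\lfloor\ell\gamma_m\rfloor\ge\ell\gamma_m'$ and $\lceil\ell\nu\rceil\le\ell a_m\nu$.

Let $D\ge\ell_m$ be large, and let $\ell\ge t_mD$ be the largest multiple of $q_m$ not exceeding $D$. By \eqref{eq:quotient}, we have $S_\ell^{-1}H^0(\Gamma_\ell)\subseteq R^{(m)}_\ell$. Very ampleness gives $H^0(\Gamma_\ell)^L=H^0(L\Gamma_\ell)$ for all large $L$. Hence $A_{\ell L}$ lies in the complexification of $(V_D)^L$, and (iv) follows from \eqref{eq:res}.

Finally, (iii) shows that $\bigcup V_\ell$ is dense in $L^2(M)$. By (i), the integral of a product of three basis elements vanishes whenever one degree exceeds the sum of the other two. This is \eqref{eq:mult}.
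\end{proof}

\begin{Rem}
Let $\Pi_V$ denote the orthogonal projection onto $V$. Property (iii) gives $\operatorname{tr}(\Pi_{V_\ell}\Pi_{B_\ell})\ge(1-o(1))N(\ell)$. With (ii), this yields the Hilbert--Schmidt estimate
\begin{equation}\label{eq:HS}
\|\Pi_{V_\ell}-\Pi_{B_\ell}\|_{\mathrm{HS}}^2=o(\ell^n).
\end{equation}
In this sense, an asymptotically negligible change of the spaces $B_\ell$ makes them exactly multiplicative.
\end{Rem}

\section{Implicit neural representations on closed manifolds}\label{sec:app}
Throughout this section, $V_\ell$ denotes the spaces of Theorem \ref{thm:main}.

\subsection{Gradient bounds}
Although (ii) and (iii) are asymptotic, the multiplication formula turns them into an exact inequality in every degree.

\begin{Thm}[Bernstein--Szeg\H{o} inequality]\label{thm:bernstein}
For every $\ell\ge0$ and every $f\in V_\ell$,
\[
|\nabla f|^2+\ell^2f^2\le\ell^2\|f\|_\infty^2\quad\text{on }M.
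\]
\end{Thm}
\begin{proof}
We may assume $\ell\ge1$ and $\|f\|_\infty=1$. Suppose that the inequality fails at $x_0$. Then $|f(x_0)|<1$, and $\Theta=\ell^{-1}\arccos f$ is smooth near $x_0$ with $|d\Theta(x_0)|>1$. Choose a small coordinate neighborhood $U$ of $x_0$, an open ball $\Xi\subseteq\mathbb R^n$ and $\ve>0$ such that
\[
|\xi|_{g(x)}<1-2\ve,\qquad|\xi+d\Theta(x)|_{g(x)}>2+\ve\qquad(x\in U,\ \xi\in\Xi).
\]
Fix a nonzero $\chi\in C_c^\infty(U)$, and complexify all function spaces. For a large multiple $k$ of $\ell$, and for $j\in\mathbb Z^n\cap k\Xi$, put
\[
u_j=\chi e^{ij\cdot x},\qquad v_j=u_j\cos(k\Theta).
\]
There are at least $ck^n$ such indices. All errors below are in $L^2$ and are uniform in $j$.

For an even test function $\psi$, the semiclassical functional calculus \cite{Zworski} gives
\[
\psi(\sqrt\Delta/k)(\chi e^{ik\Phi})=\psi(|d\Phi|)\chi e^{ik\Phi}+o(1),
\]
uniformly over bounded families of smooth real phases $\Phi$. Hence $u_j$ lies within $o(1)$ of $B_{(1-\ve)k}$, and therefore within $o(1)$ of $V_k$. The function $\cos(k\Theta)$ is a Chebyshev polynomial of degree $k/\ell$ in $f$. It belongs to $V_k$ and is bounded by $1$ on $M$. Thus $v_j$ lies within $o(1)$ of $V_{2k}$.

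The same calculus shows that $u_je^{ik\Theta}$ lies within $o(1)$ of $B_{2k}^\perp$. Its inner product with $v_j$ tends to $\|\chi\|_2^2/2$. The operator $T=(1-\Pi_{B_{2k}})\Pi_{V_{2k}}$ therefore satisfies
\[
\|Tv_j\|_2\ge\tfrac12\|\chi\|_2-o(1).
\]
On the other hand, Bessel's inequality in the chart gives $\sum_j|\langle v,v_j\rangle|^2\le C\|v\|_2^2$ for all $v$. By \eqref{eq:HS}, it follows that $\sum_j\|Tv_j\|_2^2\le C\|T\|_{\mathrm{HS}}^2=o(k^n)$. This contradicts the number of indices.
\end{proof}

\subsection{Multiplicative filters and convergence}
We use the update rule of \cite{LDZ}, with the same filter bank in every layer.

\begin{Def}[manifold filter networks]
Let $\bm Y_D$ be the vector of all multiplicative harmonics of degree at most $D$. For trainable matrices $\bm\Xi_l$, put $\bm g_l=\bm\Xi_l\bm Y_D:M\to\mathbb R^h$. A network with $L$ filters is given by
\[
\bm\gamma^{(1)}=\bm g_1,\qquad\bm\gamma^{(l)}=(\bm W^{(l)}\bm\gamma^{(l-1)}+\bm b^{(l)})\odot\bm g_l,\qquad f=\sum_{l=1}^L(\tilde{\bm W}^{(l)}\bm\gamma^{(l)}+\tilde b^{(l)}),
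\]
where $\odot$ is the componentwise product. Let $\mathcal S_{D,L,h}$ be the set of its scalar outputs.
\end{Def}

\begin{Prop}[expansion and representability]
We always have $\mathcal S_{D,L,h}\subseteq(V_D)^L\subseteq V_{DL}$, and the first inclusion is an equality when $h\ge\dim V_{DL}$. For every $\ve\in(0,1)$ and every sufficiently large fixed $D$, networks of this width satisfy, as $L\to\infty$,
\[
\dim\mathcal S_{D,L,h}\le(1+o(1))N(DL),\qquad e\big((1-\ve)DL,\mathcal S_{D,L,h}\big)=O(L^{-\infty}).
\]
\end{Prop}
\begin{proof}
The inclusions follow by induction, since $1\in V_D$. For the equality, choose a basis of $(V_D)^L$ consisting of products of $L$ factors. With identity weight matrices and zero biases, each hidden coordinate computes one of these products. The estimates are parts (ii) and (iv) of Theorem \ref{thm:main}.
\end{proof}

\begin{Corl}[optimal convergence]
Let $s>0$ and $K_s=\{u:\|(1+\Delta)^{s/2}u\|_2\le1\}$, and let $d_N(K_s)$ be its Kolmogorov $N$-width in $L^2(M)$. Then
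\[
\sup_{u\in K_s}\|u-\Pi_{V_\ell}u\|_2=(1+o(1))\,d_{\dim V_\ell}(K_s).
\]
\end{Corl}
\begin{proof}
The $N$-width of an ellipsoid is its $(N+1)$-st semi-axis. By Weyl's law and (ii), the width on the right is $(1+o(1))\ell^{-s}$. Split $u$ at frequency $(1-\ve_\ell)\ell$. The upper part has norm at most $(1+o(1))\ell^{-s}$, and the lower part lies within $O(\ell^{-\infty})$ of $V_\ell$ by (iii). The reverse inequality is the definition of the width.
\end{proof}

\subsection{Mesh-free observations}
The classical sampling arguments for trigonometric polynomials now apply on $M$.

\begin{Corl}[recovery from point values]\leavevmode
\begin{enumerate}[(a)]
\item Let $\ell\ge1$, and suppose that every point of $M$ lies within distance $\delta<\pi/(2\ell)$ of a finite set $S$. Then $\max_S|f|\ge\cos(\ell\delta)\|f\|_\infty$ for all $f\in V_\ell$.
\item There are at most $\dim V_{2\ell}=(2^n+o(1))\dim V_\ell$ points $x_i$, with positive numbers $\mu_i$, such that $\sum_i\mu_if(x_i)^2=\|f\|_2^2$ for all $f\in V_\ell$.
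\end{enumerate}
\end{Corl}
\begin{proof}
(a) Normalize so that $\max f=\|f\|_\infty=1$. By Theorem \ref{thm:bernstein}, the function $\arccos f$ is $\ell$-Lipschitz. Compare a maximum point with a nearest point of $S$.

(b) The mean value functional on $V_{2\ell}$ lies in the convex hull of the point evaluations, and these lie in an affine hyperplane of the dual space. By Carath\'eodory's theorem it is a convex combination of at most $\dim V_{2\ell}$ of them. Finally, $f^2\in V_{2\ell}$.
\end{proof}

In (b), the weighted least-squares encoder onto $V_\ell$ has condition number exactly $1$.

\section{Conclusion and future work}\label{sec:conclusion}
We have shown that an exact multiplication formula costs nothing in the leading-order number of coefficients, on any smooth closed connected Riemannian manifold. This answers the question of \cite{LDZ} for closed manifolds, with the optimal asymptotic constant. The same spaces satisfy the exact gradient bound of spherical polynomials.

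The result has limitations. The basis is not canonical, and in general it does not consist of eigenfunctions. The proof gives no bound on the degree at which the asymptotic estimates become useful. It concerns the representation of fields, and makes no claim about training or about the accuracy of an assimilation cycle. Quantitative rates for $\ve_\ell$, a practical algorithm for the filter bank, and an extension to manifolds with boundary remain open.

\end{document}
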